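# Horizon-Free Bounds for Reusing Learned Policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much is lost when a policy is held fixed on a subproblem and learned everywhere else. Bowling and Veloso showed that the result is αβ-optimal, where α compares the learned values on the subproblem's boundary. Their factor β is defined through the unknown optimal value function, and at any fixed positive level of noise it tends to zero as the discount γ tends to one, unless α = 1. We strengthen their theorem in both respects. First, we take into account the size η of the noise as well as its frequency, and find the best possible factor for every choice of the parameters. It is never below theirs, and it is at least 1/(1 + (1−α)η²) for every γ. Second, we prove that the noise may be measured on the learned value function instead. In that case the factor tends to *one* as γ → 1 with η fixed, at a rate that we determine to within a factor of four.

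**Keywords:** reinforcement learning, subproblem reuse, horizon-free bounds

## 1 Introduction

An agent that already knows how to leave a room should not have to relearn this whenever its goal moves. Fixing the old behavior speeds up learning, but the agent may then use the wrong exit. One would like to bound the resulting loss without solving the whole problem.

Bowling and Veloso [1] gave such a bound. It depends on the learned boundary values, on γ, and on the largest probability ρ that an optimal action leads to a state of lower optimal value. Two difficulties remain. Knowing ρ requires information about the optimal solution. Also, ρ treats a small slip like a fall back to the start, so the bound becomes vacuous at long horizons.

This paper addresses both difficulties for the same class of problems. For example, let η bound the one-step standard deviation of the *learned* value, in units of one step's progress. We show that

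$$V^\pi(s)\ \ge\ \frac{\alpha}{1+\eta^2(1-\gamma)\ln\!\left(1+\frac{1-\alpha}{1-\gamma}\right)}\;V^*(s)\qquad\text{for all } s .$$

Section 2 gives an example, and Section 3 sets out the model and the earlier theorem. Section 4 states the new bounds and applies them to navigation. Section 5 covers related work, and Section 6 summarizes. All proofs are in the appendices.

## 2 A Motivating Example

Consider a room with one state $s_0$ and two actions, which lead to exits $t$ and $t'$. From $t$, the agent reaches a goal of reward 1 with probability 0.9, and otherwise slips back to $s_0$. From $t'$, it moves to a lesser goal. The reused policy takes exit $t'$. Choose the lesser reward so that $V^\pi(t')=0.7\,V^\pi(t)$.

Here α = 0.7 and ρ = 0.1. The noise size of $V^*$, defined in Section 4, is $\eta=(1+\gamma)/3$.

| | γ = 0.9 | γ = 0.99 | γ = 0.999 |
|---|---|---|---|
| True ratio $V^\pi(s_0)/V^*(s_0)$ | 0.682 | 0.678 | 0.677 |
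| Bound of [1] | 0.572 | 0.190 | 0.025 |
| Corollary 1 below | 0.640 | 0.620 | 0.618 |

The earlier bound must allow the agent to fall back into the room at every step, however far it has progressed. Long falls produce a large variance, so a bound that sees the variance can rule them out.

## 3 Fixing a Policy on a Subproblem

A *problem* is a finite Markov decision process with discount $0<\gamma<1$. Rewards are nonnegative and are paid only on entering absorbing goal states. Throughout,

$$\delta=1-\gamma,\qquad \theta=\delta/\gamma .$$

By duplicating goals, we may assume that each goal has a single reward $r$. We assign that goal the value $r/\gamma$. The value of a policy at any other state is then γ times its expected value at the next state. In particular, deterministic problems have ρ = 0, as intended in [1].

Let $S$ be a set of states. Its *boundary* $T$ consists of the states outside $S$ that can be reached from $S$ in one step. We assume that $T$ is nonempty and that $S\cup T$ contains no goal. The *subproblem* on $S$ pays 1 for reaching $T$.

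Let $\pi_S$ be an optimal policy for the subproblem, and let π be optimal among the policies that agree with $\pi_S$ on $S$. Let $\pi^*$ be an unrestricted optimal policy. A state is *free* if it is neither a goal nor in $S$.

**Definition 1** (from [1]). *A policy π is* λ-optimal *if $V^\pi\ge\lambda V^*$ at every state. For $0<\alpha\le1$, the boundary is* α-equivalent *if $\min_T V^\pi\ge\alpha\max_T V^\pi$.*

For $0\le q<1$, put

$$\beta(q)=\frac{1-q}{1-\alpha q},\qquad\text{so that}\qquad \frac1{\beta(q)}=1+(1-\alpha)\frac q{1-q}.$$

Theorem 1 of [1] says that if $T$ is α-equivalent, then π is $\alpha\beta(\varrho)$-optimal, where

$$\varrho=\frac{\rho\gamma^2}{1-(1-\rho)\gamma}.$$

## 4 Bounding the Loss from Reuse

### 4.1 Deriving the Bound

An optimal action at $s$ raises $V^*$ by $\theta V^*(s)$ on average. We measure noise against this unit of progress.

**Definition 2.** *Let $\rho\in[0,1]$ and $\eta\in[0,\infty]$. Let $s'$ be the random successor of state $s$ under action $a$. A value function $f$ has* noise at most $(\rho,\eta)$ *at $(s,a)$ if*

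$$\Pr\big(f(s')<\mathbb E f(s')-\theta f(s)\big)\le\rho\qquad\text{and}\qquad \operatorname{Var}f(s')\le\eta^2\theta^2f(s)^2 .$$

*When $\eta=\infty$, the second condition is dropped.*

For $f=V^*$ and an optimal action, the first condition reads $\Pr(V^*(s')<V^*(s))\le\rho$, which is the condition of [1]. The second condition excludes no problem, since $V^*$ and $V^\pi$ satisfy it at all free states for some finite η.

Our constant is the value of a one-dimensional gambling problem.

**Definition 3.** *A finitely supported random variable $Z\ge0$ is* admissible *if*

$$\mathbb EZ=1/\gamma,\qquad \Pr(Z<1)\le\rho,\qquad \operatorname{Var}Z\le\eta^2\theta^2 .$$

*Let $G_n(x)=1$ for $0\le x\le1$ and all $n$. For $x>1$, let $G_0(x)=0$ and $G_{n+1}(x)=\sup_Z\gamma\,\mathbb E\,G_n(xZ)$, where $Z$ is admissible. Put*

$$G=\lim_n G_n,\qquad g(u)=\gamma\, G\!\left(\frac1{\gamma u}\right)\quad(0<u\le1).$$

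Thus $G(x)$ is the best discounted probability of driving a fortune $x$ down to 1 or below by admissible multiplications. The function $g$ is nondecreasing, is at most $\gamma^2$, and depends only on γ, ρ and η.

**Theorem 1.** *Let $T$ be α-equivalent.*

*(a) If $V^*$ has noise at most $(\rho,\eta)$ at $(s,\pi^*(s))$ for every free $s$, then π is $\alpha\beta(q)$-optimal with $q=g(1)$.*

*(b) If $V^\pi$ has noise at most $(\rho,\eta)$ at $(s,a)$ for every free $s$ and every action $a$, then π is $\alpha\beta(q)$-optimal with*

$$q=\frac1{1-\alpha}\int_\alpha^1 g(u)\,du\ \le\ g(1).$$

*For α = 1, we take $q=g(1)$.*

The idea of (a) follows [1]. To return to $S$ from the best exit, the optimal value must fall by at least a factor γ, and $g(1)$ bounds the discounted chance of such a fall.

This argument cannot give (b), because $\pi^*$ may use actions that lower $V^\pi$ on average. The proof of (b) instead constructs a nondecreasing function Φ with $V^*\le\Phi(V^\pi)$. The average over $u$ appears because a return to $S$ costs the full amount only if the learned value falls as far as the worst exit allows.

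When either constraint is used alone, $g$ can be found exactly.

**Theorem 2.** *(a) If $\eta=\infty$, then $g(u)=\varrho$ for all $u$.*

*(b) Let $\rho=1$ and $v=\eta^2\delta^2<\infty$. Given $y_0=y>0$, define*

$$m_j=\frac{y_j+\delta}{\gamma},\qquad y_{j+1}=m_j+\frac{v(1+m_j)^2}{m_j},\qquad k(y)=\prod_{j\ge0}\Big(1+\frac\delta{y_j}\Big).$$

*Then $G(1+y)=1+y-y\,k(y)$. In particular, $g(1)=1-\delta\,k(\theta)$.*

Tightening a constraint can only lower $g$, so $q\le\varrho$ always. The theorem of [1] is the case $\eta=\infty$ of Theorem 1(a).

**Closed forms.** The following consequences are easier to apply.

**Corollary 1.** *Under either hypothesis of Theorem 1, π is $\alpha/(1+(1-\alpha)N)$-optimal, where, for finite η,*

$$N=\min\left\{\frac{\rho\gamma^2}{\delta(1+\rho\gamma)},\quad \frac{\gamma^2\eta^2}{1+\delta\eta^2},\quad 4\big(\rho\eta^2+\eta\sqrt\rho\big)\right\}.$$

The first entry gives the earlier formula and grows with the horizon $1/\delta$. The other two are bounded independently of γ.

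**Corollary 2.** *Under the hypothesis of Theorem 1(b) with finite η, π is*

$$\frac{\alpha}{1+\eta^2\delta\ln\big(1+(1-\alpha)/\delta\big)}\text{-optimal.}$$

For fixed η, this tends to α as γ → 1, which is the best guarantee available even for deterministic problems.

**Tightness.** The next theorem limits any further improvement in terms of these parameters.

**Theorem 3.** *(a) For all α, γ, ρ and η, the constant $\alpha\beta(g(1))$ in Theorem 1(a) cannot be increased.*

*(b) The constant in Theorem 1(b) cannot be increased beyond $\alpha\beta(g(\alpha))$. In particular, it is best possible when $\eta=\infty$.*

*(c) Fix $\alpha<1$, $\rho=1$ and $0<\eta<\infty$. As $\gamma\to1$, there are problems that satisfy the hypothesis of Theorem 1(b) and have a state $s$ with*

$$\frac{V^\pi(s)}{V^*(s)}\le\frac{\alpha}{1+(\tfrac14-o(1))\,\eta^2\delta\ln(1/\delta)} .$$

### 4.2 Applying the Bound

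Theorem 1(b) can be evaluated from the learned values and the one-step transition probabilities outside $S$. When mistakes can be undone, the dynamics alone control the noise.

Call a problem *$K$-recoverable*, for $K\ge1$, if the following holds. Whenever an action at a free state $s$ can lead to $s'$, an unrestricted agent can travel from either of these states to the other in at most $K$ expected steps. Being at any goal also counts as completing the trip.

**Corollary 3.** *Suppose that the problem is $K$-recoverable, all goals pay the same reward, and $T$ is α-equivalent. Then, for every γ, π is*

$$\frac{\alpha}{1+(1-\alpha)(K^2-1)}\text{-optimal.}$$

Consider navigation on any undirected graph. The agent chooses a neighbor and reaches it with probability at least $1-\varepsilon$, where $\varepsilon<1/2$. Otherwise it stays put or moves to another neighbor. Steering toward a target reduces the expected distance by at least $1-2\varepsilon$ per step, so we may take $K=1/(1-2\varepsilon)$.

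The grid of [1] has $\varepsilon=0.1$. If α = 0.71, as measured there, Corollary 3 gives 0.61 for every discount, room layout and placement of the goal. With the same α and their ρ = 0.075, the earlier formula gives 0.61, 0.24 and 0.03 at γ = 0.9, 0.99 and 0.999.

## 5 Discussion

**Other bounds on reuse.** The closest work is [1], later developed in [2]. Our comparisons are with the statement in [1]. The model, the form of β, and the idea of studying returns from the best exit come from that paper.

Bellman error bounds [11], and Parr's use of them for policy caches [8], allow general rewards. They are additive and carry a factor $1/(1-\gamma)$. The bound of Hauskrecht et al. [6] also grows with the horizon, and it assumes exit values close to $V^*$. Wen et al. [10] analyze hierarchical planning through the quality of a set of exit profiles. Compositional model checking [9] can give sharper numerical bounds for a particular problem, at the cost of solving further planning problems.

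**Sources of the method.** Maillard, Mann and Mannor [7] proposed the one-step standard deviation of the value function as a measure of difficulty in learning. Bounding a gambling problem by excessive functions is the method of Dubins and Savage [3]. Their inequality [4] and Hajek's [5] control the crossing of a level in terms of drift and variance. Our rational test functions and our examples with one large fall are discounted versions of ideas in that literature. The contributions here are the exact reduction of reuse to such a problem, its solution in Theorem 2(b), and the passage from $V^*$ to $V^\pi$.

**What remains open.** We have no closed form for $g$ when both constraints are active. A factor of four separates Corollary 2 from Theorem 3(c). Like [1], we assume that learning has converged, and we do not treat sampling error.

## 6 Conclusion

The loss from fixing a policy on a subproblem is governed by a one-dimensional gambling problem. This gives the optimal guarantee in terms of the boundary values, the discount, and the frequency and size of the noise in $V^*$. The guarantee does not vanish at long horizons when the noise size is bounded. A guarantee at least as strong holds when the noise is measured on the learned values, so no knowledge of the optimal solution is needed.

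## A Proof of Theorem 1

Write $V=V^*$, $W=V^\pi$, $M=\max_TV$, $w_-=\min_TW$ and $w_+=\max_TW$.

For $s\in S$, let $U(s)\le\gamma$ be the largest possible value of $\mathbb E\gamma^\tau$, where τ is the time of reaching $T$ and $\gamma^\infty=0$. The policy $\pi_S$ attains it, so

$$W(s)\ge U(s)\,w_-,\qquad V(s)\le U(s)\,M\qquad(s\in S).\tag{1}$$

In this appendix, $s'$ is the successor of $s$ under $\pi^*$. Since π is optimal outside $S$,

$$V(s)=\gamma\,\mathbb EV(s'),\qquad W(s)\ge\gamma\,\mathbb EW(s')\qquad(s\text{ free}).\tag{2}$$

We use the following *maximum principle*. If $D\le0$ on $S$ and on the goals, and $D(s)\le\gamma\,\mathbb ED(s')$ at free states, then $D\le0$ everywhere. Indeed, a positive maximum would be at most γ times itself.

**Lemma 1.** *If $w_-\ge\lambda M$ with $0\le\lambda\le1$, then π is λ-optimal.*

*Proof.* Apply the maximum principle to $\lambda V-W$, using (1) and (2). ⋄

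Call a function $J$ *excessive at $x$* if $J(x)\ge\gamma\,\mathbb EJ(xZ)$ for every admissible $Z$.

**Lemma 2.** *$G$ is nonincreasing, takes values in $[0,1]$, is at most γ on $(1,\infty)$, and is excessive everywhere. If $J\ge0$ equals 1 on $[0,1]$ and is excessive at every $x>1$, then $G\le J$.*

*Proof.* By induction, each $G_n$ is nonincreasing, obeys the stated bounds, and satisfies $G_n\le G_{n+1}$ and $G_n\le J$. For $x>1$, let $n\to\infty$ in $G_{n+1}(x)\ge\gamma\,\mathbb EG_n(xZ)$. For $x\le1$, excessiveness follows from $G\le1$. ⋄

**Part (a).** If $M=0$, apply Lemma 1 with λ = 1. Otherwise, scale the rewards so that $M=1/\gamma$, and put

$$D=V-W-\gamma(M-w_-)\,G(V).$$

On goals, $D\le0$. On $S$, (1) gives $V\le1$ and $V-W\le\gamma(M-w_-)$, so $D\le0$ there too.

At a free state with $V(s)>0$, the ratio $V(s')/V(s)$ is admissible. Hence $G(V(s))\ge\gamma\,\mathbb EG(V(s'))$, and this also holds when $V(s)=0$. By (2) and the maximum principle, $D\le0$ everywhere.

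At an exit where $V=M$, this gives $M-w_+\le q(M-w_-)$. Therefore

$$(1-q)M\le w_+-qw_-\le(1/\alpha-q)\,w_- .$$

Lemma 1 now applies with $\lambda=\alpha\beta(q)$. ⋄

**Part (b).** We may assume $\alpha<1$. The case α = 1 follows by letting $\alpha\uparrow1$, since $q\le\gamma^2$.

If $w_+=0$, the set $\{W=0\}$ contains $S\cup T$ and, by (2), is closed under $\pi^*$. Its goals pay nothing, so $M=0$ and Lemma 1 applies. Otherwise, scale the rewards so that $w_+=1/\gamma$. Then $w_-\ge\alpha/\gamma$.

*Step 1: an excessive function.* Put $d=(1-\alpha)/(1-q)$ and $h=\alpha+d=1+qd=1/\beta(q)$. Define

$$H(x)=x+\frac1{1-q}\int_\alpha^1G(x/u)\,du .$$

The identity function and each $G(\cdot/u)$ are excessive, so $H$ is excessive. We have $H(x)=x+d$ for $x\le\alpha$, and the definition of $q$ gives $\gamma H(1/\gamma)=1+qd=h$. We claim that

$$H(x)\ge h\qquad(\alpha\le x\le1/\gamma).\tag{3}$$

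For $1\le x\le1/\gamma$, we have $G(x/u)\ge G(1/(\gamma u))\ge g(u)$, so $H(x)\ge1+qd$. For $\alpha<x<1$,

$$H(x)-h=(x-\alpha)-\frac1{1-q}\int_\alpha^x\big(1-G(x/u)\big)\,du .$$

The mean of $G(x/u)$ over $u\in[\alpha,x]$ equals the mean of $G(1/u)$ over $[\alpha/x,1]$. Since $G(1/u)$ is nondecreasing, this is at least its mean over $[\alpha,1]$. That mean is at least $q$, because $G(1/u)\ge g(u)$. This proves (3).

*Step 2: making it monotone.* Let

$$\Phi(x)=\inf_{x'\ge x}H(x'),\qquad c=\Phi(\alpha)\le h .$$

Then Φ is nondecreasing and $\Phi(x)\ge x$. For $x>0$, $b\ge1$ and admissible $Z$,

$$H(bx)\ge\gamma\,\mathbb EH(bxZ)\ge\gamma\,\mathbb E\Phi(xZ).$$

Taking the infimum over $b$ shows that Φ is excessive at $x$. It is trivially excessive at 0. Moreover,

$$\Phi(1/\gamma)\le c/\gamma,\qquad \Phi(x)\ge c\min\{1,x/\alpha\}.\tag{4}$$

For the first inequality, (3) gives $H\ge h=\gamma H(1/\gamma)\ge\gamma\Phi(1/\gamma)$ on $[\alpha,1/\gamma]$, while $H\ge\Phi(1/\gamma)$ beyond that interval. For the second, $H\ge c$ on $[\alpha,\infty)$, and $H(x')=x'+d\ge hx'/\alpha\ge cx'/\alpha$ for $x'\le\alpha$.

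*Step 3: comparison with $V$.* Suppose that $\Delta=\max_s\big(V(s)-\Phi(W(s))\big)$ is positive. The maximum is not attained at a goal, since there $V=W\le\Phi(W)$.

Let $s$ be free. If $W(s)>0$, put

$$Z=\frac1\gamma+\frac{W(s')-\mathbb EW(s')}{W(s)} .$$

By (2), $W(s)Z\ge W(s')\ge0$, and by the noise hypothesis $Z$ is admissible. Hence

$$\gamma\,\mathbb E\Phi(W(s'))\le\gamma\,\mathbb E\Phi(W(s)Z)\le\Phi(W(s)).$$

If $W(s)=0$, then $W(s')=0$ and the outer inequality still holds. In either case, (2) gives $V(s)\le\Phi(W(s))+\gamma\Delta$.

Now let $s\in S$. By (4), $M\le\Phi(w_+)+\Delta\le c/\gamma+\Delta$. By (1), $U(s)/\gamma\le\min\{1,W(s)/\alpha\}$. Therefore

$$V(s)\le U(s)M\le c\min\{1,W(s)/\alpha\}+\gamma\Delta\le\Phi(W(s))+\gamma\Delta .$$

Thus $\Delta\le\gamma\Delta$, a contradiction. So $V\le\Phi(W)$, and in particular $M\le c/\gamma\le h/\gamma$. Finally, $w_-\ge\alpha/\gamma\ge\alpha\beta(q)M$, and Lemma 1 completes the proof. ⋄

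## B Proof of Theorem 2

**Part (a).** Let $c=\gamma\rho/(\delta+\gamma\rho)$, so that $c=\gamma(\rho+(1-\rho)c)$. For $x>1$, we have $\Pr(xZ\le1)\le\rho$. The function equal to 1 on $[0,1]$ and to $c$ elsewhere is therefore excessive, and $G\le c$ on $(1,\infty)$.

Conversely, if $\rho<1$, let $xZ$ equal 1 with probability ρ and $(x/\gamma-\rho)/(1-\rho)>x$ otherwise. This shows that $I=\inf_{x>1}G(x)$ satisfies $I\ge\gamma(\rho+(1-\rho)I)$, so $I\ge c$. The case ρ = 1 follows by monotonicity in ρ. Hence $g=\gamma c=\varrho$. ⋄

**Part (b).** For $y>0$, write

$$m=\frac{y+\delta}\gamma>\theta,\qquad y'=\psi(m)=m+\frac{v(1+m)^2}{m}.$$

We will use the identities $1+y=\gamma(1+m)$ and $m-y=\delta(1+m)$. For admissible $Z$, the variable $z=(1+y)Z-1$ satisfies

$$\mathbb Ez=m,\qquad \operatorname{Var}z\le v(1+m)^2,\qquad \mathbb Ez^2\le my' .\tag{5}$$

**Lemma 3.** *Let $\kappa:(0,\infty)\to[1,\infty)$ be convex and nonincreasing, with $y\kappa(y)\le\gamma m\,\kappa(y')$ for all $y>0$. Put $J=1$ on $[0,1]$ and $J(1+y)=1+y-y\kappa(y)$. Then $J$ is excessive at every $x>1$.*

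*Proof.* Let $L(z)=\kappa(y')-b(z-y')$, with $b\ge0$, be a supporting line of κ at $y'$. Then $J(1+z)\le1+z-zL(z)$ for all $z\ge-1$. For $z>0$, this holds because $\kappa\ge L$. For $z\le0$, it holds because $L(z)\ge1$. By (5), $\mathbb E[zL(z)]\ge m\kappa(y')$. Hence

$$\gamma\,\mathbb EJ(1+z)\le1+y-\gamma m\,\kappa(y')\le J(1+y).\qquad ⋄$$

Since $y_{j+1}\ge y_j/\gamma$, the product defining $k$ converges, and $1\le k(y)\le e^{1/y}$. By definition, $yk(y)=\gamma m\,k(y')$. To apply Lemma 3, it remains to show that $k$ is convex and nonincreasing.

Let $f_n(y)=\prod_{j<n}(1+\delta/y_j)^{-1}$. These functions are smooth and positive, and

$$f_0=1,\qquad f_{n+1}(y)=\Big(1-\frac\theta m\Big)f_n(\psi(m))\le f_n(y).$$

We prove by induction that $f_n$ is concave. Suppose that it is. Being positive on $(0,\infty)$, it is also nondecreasing. Differentiating twice and dropping the nonpositive term containing $f_n''$ gives

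$$\frac{m^3}{2\theta}\,\frac{d^2f_{n+1}}{dm^2}\le-f_n(y')+B\,f_n'(y'),\qquad B=(1+v)m+\frac v\theta-\frac{2v}m .$$

On the other hand, concavity and $f_n(y)\ge f_{n+1}(y)$ give

$$f_n'(y')\le\frac{f_n(y')-f_{n+1}(y)}{y'-y}=\frac{f_n(y')}{C},\qquad C=\frac{m(y'-y)}{\theta}=\gamma m(1+m)+\frac{v(1+m)^2}\theta .$$

Since $\gamma(1+m)>1$ and $m>\theta$, we have $C\ge m+v/\theta+vm\ge B$. So $f_{n+1}$ is concave in $m$, and hence in $y$.

The limit $1/k$ is positive, concave and nondecreasing. Thus $k$ is convex and nonincreasing, and Lemma 3 applies with $\kappa=k$. Let $J$ be the resulting function.

Now consider the gamble with $z=y'$ with probability $m/y'$, and $z=0$ otherwise. It is admissible when ρ = 1, and it satisfies $J(1+y)=\gamma\,\mathbb EJ(1+z)$. The values $J(1+y_j)$ are bounded in $j$, because $1\le k(y_j)\le e^{1/y_j}$ and $y_j\ge y$. Repeating the gamble therefore gives $J(1+y)=\mathbb E\gamma^\tau$, where τ is the time at which the fortune reaches 1.

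It follows that $0\le J\le G$, and Lemma 2 gives $G\le J$. ⋄

## C Proofs of the Corollaries

If ρ = 0 or η = 0, then $g=0$ and Corollaries 1 and 2 are immediate. So assume that both are positive. We keep the notation of Appendix B.

Put $A=\gamma v/(\delta+v)<1$ and $\kappa(y)=(1+y)/(y+A)$. This function is convex, nonincreasing and at least 1. After clearing denominators, the condition $y\kappa(y)\le\gamma m\,\kappa(y')$ becomes

$$y(y'+A)\le(y+A)\big(m+v(1+m)\big).$$

This simplifies to $vy/m\le A(\delta+v)$, which holds because $y\le\gamma m$. Lemmas 2 and 3 give $G(x)\le Ax/(x-1+A)$ for $x>1$. Consequently,

$$\frac{g(u)}{1-g(u)}\le\frac{\gamma A}{\delta+\gamma(1-A)(1-u)} .\tag{6}$$

**Corollary 1.** It suffices to bound $g(1)/(1-g(1))$ by each entry of $N$. The first entry is $\varrho/(1-\varrho)$. The second is (6) at $u=1$.

For the third, put $b=2v/\delta+\sqrt{v/\rho}$. If $b\ge1$, the first entry is at most

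$$\rho/\delta\le\rho b/\delta=2\rho\eta^2+\eta\sqrt\rho,$$

and we are done.

Otherwise, let $\varphi(z)=b(1+z)/(z+b)$ for $z\ge0$, and $\varphi(z)=1$ for $z<0$. Then

$$\varphi(z)\le\varphi(m)+\varphi'(m)(z-m)+\frac{(1-b)(z-m)^2}{(m+b)^2}.$$

Indeed, for $z\ge0$ the exact remainder is the last term multiplied by $b/(z+b)$. For $z<0$, the right side is at least its value at 0, which is 1.

Put $\ell=(m+b)/(1+m)$. We have

$$\varphi(y)-\gamma\varphi(m)=\frac{\gamma b\delta(1+m)^2}{(y+b)(m+b)}\ge\frac{\gamma b\delta}{\ell^2}.$$

Together with (5), this gives $\varphi(y)-\gamma\,\mathbb E\varphi(z)\ge\gamma(b\delta-v)/\ell^2$.

Let $p=\Pr(z\le0)$. Then $p\le\rho$, and Chebyshev's inequality gives $p\le v(1+m)^2/m^2$. Since $\ell\le b+m/(1+m)$, it follows that $\ell\sqrt p\le b\sqrt\rho+\sqrt v$. So the function $J(1+z)=c\,\varphi(z)+(1-c)\mathbf 1_{z\le0}$ is excessive at every $x>1$ when

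$$\frac c{1-c}=\frac{(b\sqrt\rho+\sqrt v)^2}{b\delta-v}=4\big(\rho\eta^2+\eta\sqrt\rho\big).$$

Lemma 2 gives $g(1)\le c$. ⋄

**Corollary 2.** By Jensen's inequality and (6),

$$(1-\alpha)\frac q{1-q}\le\int_\alpha^1\frac{g(u)}{1-g(u)}\,du\le\frac A{1-A}\ln\Big(1+\frac{\gamma(1-A)(1-\alpha)}\delta\Big).$$

The claim follows because $A/(1-A)=\gamma\delta\eta^2/(1+v)\le\delta\eta^2$. ⋄

**Corollary 3.** Goals have the largest value of any state. Jensen's inequality therefore gives $V(s)\ge\gamma^KV(s')$ and $V(s')\ge\gamma^KV(s)$ for each possible transition from a free state $s$.

If $V(s)=0$, there is no noise at $s$. Otherwise, $Z=V(s')/V(s)$ has mean $1/\gamma$ under $\pi^*$, and $\mathbb E[(\gamma^{-K}-Z)(Z-\gamma^K)]\ge0$. Hence

$$\operatorname{Var}Z\le(\gamma^{-K}-\gamma^{-1})(\gamma^{-1}-\gamma^K).$$

So Theorem 1(a) applies with ρ = 1 and $\eta^2=(\gamma^{1-K}-1)(1-\gamma^{K+1})/\delta^2$.

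If $K=1$, then η = 0. Otherwise, the inequalities $1-\gamma^{K+1}\le(K+1)\delta$ and $1-\gamma^{K-1}\le(K-1)\theta$ give

$$\eta^{-2}\ge\frac{\gamma-(K-1)\delta}{K^2-1}\ge\frac{\gamma}{K^2-1}-\delta .$$

In Corollary 1, we therefore have $N\le\gamma^2/(\delta+\eta^{-2})\le K^2-1$. ⋄

## D Proof of Theorem 3

We first show that the gambler never needs to go below 1. Given $X=xZ$ with $x>1$, replace it by $\tilde X=\min\{\max\{X,1\},L\}$. By continuity, some $L\ge x/\gamma$ preserves the mean. The map is 1-Lipschitz, so the variance does not increase. The event $\{X<x\}$ is unchanged, and $G_n(\tilde X)\ge G_n(X)$.

Induction on $n$ now yields, for any $x>1$, finite probability trees with the following properties:

- The root has label $x$, all labels are at least 1, and nodes labeled 1 are leaves.
- At each internal node, the ratio of the random child's label to the parent's label is admissible.
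- The discounted probability of ending at label 1 is as close to $G(x)$ as desired. We write this probability as $p/\gamma$.

Turn such a tree into a problem as follows. Call the root $t$, and merge the leaves labeled 1 into a state $s_0$. Every other leaf moves to a goal whose reward is the leaf's label. At $s_0$, one action leads to $t$. A second action leads to a new state $t'$, which moves to a goal of reward $r$.

Let $S=\{s_0\}$, so that $T=\{t,t'\}$. Both actions are optimal for the subproblem. Let $\pi_S$ choose $t'$.

**Part (a).** Take $x=1/\gamma$ and $r=\alpha\beta(p)/\gamma$. Since $r\le x$, the labels solve the Bellman optimality equations and equal $V$. So the noise hypothesis holds. Moreover,

$$W(t)=(1-p)/\gamma+pr=\beta(p)/\gamma ,$$

so $W(t')=\alpha W(t)$. Finally, $W(s_0)/V(s_0)=\alpha\beta(p)$, and $p$ can be taken arbitrarily close to $g(1)$. ⋄

**Part (b).** Take $x=1/(\gamma\alpha)$ and $r=1/\gamma$. Now the labels equal $W$, so the noise hypothesis holds and $W(t')=\alpha W(t)$.

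Always choosing $t$ at $s_0$ gives $V(t)\ge(x-p/\gamma)/(1-p)$. Hence $V(s_0)\ge1/(\alpha\beta(p))$, while $W(s_0)=1$. Here $p$ can be taken arbitrarily close to $g(\alpha)$. ⋄

**Part (c).** Put $\Lambda=\ln(1/\delta)$, $j_0=\lceil\Lambda\rceil$ and $n=\lfloor1/(\delta\Lambda)\rfloor$. The free states are $t=t_1,\dots,t_{n+1}$ and $t'$. The subproblem is $S=\{s_0,s_{j_0},\dots,s_n\}$.

Let $x_1=1/\gamma$. For $j<j_0$, set $p_j=0$ and $x_{j+1}=x_j/\gamma$. For $j_0\le j\le n$, set

$$z_j=1-\frac{\gamma^{j+1}}{x_j},\qquad p_j=\frac v{v+z_j^2},\qquad x_{j+1}=\frac{x_j}\gamma\Big(1+\frac v{z_j}\Big).$$

For $j\le n$, state $t_j$ moves to $s_j$ with probability $p_j$, and otherwise to $t_{j+1}$. States $t_{n+1}$ and $t'$ move to goals with rewards $x_{n+1}$ and $\alpha/\gamma$.

Each state of $S$ has one action leading to $t$. A second action, used by $\pi_S$, leads at random to $t$ or $t'$. Its probabilities are chosen so that exit values $1/\gamma$ and $\alpha/\gamma$ give the value α at $s_0$ and $\gamma^j$ at $s_j$ for $j\ge j_0$. This is possible for small δ, because $\gamma^n\to1$. Every action leaves $S$ at once, so $\pi_S$ is optimal for the subproblem.

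These values, together with $W(t_j)=x_j$, solve the evaluation equations for π. The variance at $t_j$ is either 0 or $v(x_j/\gamma)^2=\eta^2\theta^2x_j^2$. So the hypothesis of Theorem 1(b) holds.

The following estimates are uniform over $j_0\le j\le n$. Since $z_j\ge1-\gamma^{j_0}\sim j_0\delta$, we have $v/z_j=o(\delta)$. Hence $\ln x_j=(1+o(1))j\delta$. As $n\delta\to0$, this gives

$$z_j=(2+o(1))\,j\delta,\qquad p_j=(1+o(1))\frac{\eta^2}{4j^2}.$$

In particular, $\sum_jp_j\to0$. Since $V(s_j)\ge\gamma W(t)=1$,

$$V(t)-W(t)\ \ge\ \sum_{j=j_0}^n\gamma^jp_j(1-\gamma^j)\prod_{i<j}(1-p_i)\ =\ \big(\tfrac14+o(1)\big)\,\eta^2\delta\Lambda .$$

Finally, $W(s_0)=\alpha$ and $V(s_0)\ge\gamma V(t)=1+\gamma\big(V(t)-W(t)\big)$, which proves the claim. ⋄
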